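# How Many Bits Does an Embedding Need? Minimax Rates for Compressed Vertical Federated Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Compressed Vertical Federated Learning (C-VFL), parties upload fixed-length codes of their embeddings. The known guarantee has an error floor at any fixed precision, and it needs $\frac14\log_2T$ bits per coordinate to reach the rate $O(1/\sqrt T)$. We determine how much of this cost remains when the compressor, decoder and optimizer are all arbitrary. For total embedding size $P\ge3$, fixed precision and bounded server work per sample, the minimax squared gradient norm after $T$ fresh samples is $\Theta(T^{-2/(P+2)})$. The scalar quantizer with one extra bit per party attains it. Keeping the rate $O(1/\sqrt T)$ takes $(\frac14-\frac1{2P})\log_2T+O(1)$ bits per coordinate. We also show that local computation can replace bits. For training the server model, we find the full trade-off up to a logarithmic factor.

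## 1 Introduction

Federated Learning lets several institutions train a model without pooling their data. In Vertical Federated Learning (VFL), they hold different features of the same individuals. Each party maps its features to an *embedding*, and a *server model* turns the embeddings into a prediction. Every training sample requires an upload, so the length of an embedding's code matters.

Castiglia et al. (2022) introduced C-VFL, which combines compressed embeddings, an arbitrary smooth server model and $Q$ local iterations. Compression error passes through a nonlinear loss, so even an unbiased quantizer gives biased gradients. With $q$ bits per coordinate, their bound on the squared gradient norm is $O(1/\sqrt T+4^{-q})$. Their Table 1 therefore lets $q$ grow like $\log T$. Their compression term also grows with $Q$.

These are guarantees for one decoder, which treats the reconstructed embedding as if it were exact. We ask:

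> *Is the growing precision forced by the messages themselves? If so, can local computation pay for some of the bits?*

Our contributions are as follows, where $P$ is the total embedding size.

1. One extra bit per party removes the error floor at every precision, including $q=0$. No per-sample state is stored. For $P\ge3$ the rate is $T^{-2/(P+2)}$.
2. This rate is optimal among all protocols with fixed-length embedding codes and bounded work per sample. The bounds on the error match up to a factor independent of $P$, $q$ and the number of parties. Hence logarithmic precision is necessary, and the most that can be saved is the bits of two coordinates.
3. Even unlimited computation cannot beat $T^{-2/P}$. When only the server model is trained and $P\ge5$, the minimax rate with $Q$ passes per sample is $\tilde\Theta\big((QT)^{-2/(P+2)}+T^{-2/P}\big)$. Local computation then saves the bits of two more coordinates, and no more.

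**Related Work.** The closest improvements on C-VFL are EF-VFL (Valdeira et al., 2024) and, for pipelines, AQ-SGD (Wang et al., 2022). Both avoid an error floor by storing a surrogate for each sample and refining it on later visits. This is unavailable when samples do not recur, which is our setting. Mayekar & Tyagi (2020), Acharya et al. (2021) and Kim (2026) prove lower bounds for quantized *gradients*, where the cost is governed by the parameter dimension. Hanna et al. (2021) quantize data points, with a sender that can evaluate the gradient. We know of no earlier minimax rate for fixed-length embedding compression.

Our proofs adapt several known ideas.

- Telescoping over resolutions is multilevel Monte Carlo (Giles, 2008; Rhee & Glynn, 2015). Salehkaleybar et al. (2021) sample dyadic cells of the *parameter* space for one-shot convex learning, and also obtain dimension-dependent exponents.
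- Confirming a guessed symbol with one bit, and bounding the information in a short message, come from distributed inference (Han et al., 2018; Acharya et al., 2020).
- Chains of hidden directions and the gating of their next link follow Carmon et al. (2020) and Arjevani et al. (2023).
- Our decoder uses multiplicative weights in the manner of Hardt & Rothblum (2010) and Ullman (2015).

**Outline.** Section 2 defines the problem and the protocols. Section 3 gives the algorithms, and Section 4 states the results. Section 5 concludes. Proofs are in Appendices A and B.

## 2 Problem Formulation

There are $M$ parties and a server. A sample is $(x_1,\dots,x_M,y)$. Party $m$ holds $x_m$ and parameters $\theta_m$, and computes $h_m(\theta_m;x_m)\in[0,1]^{P_m}$. Write $h=(h_1,\dots,h_M)$ and $P=\sum_{m\ge1}P_m$. The server holds $\theta_0$ and sees the label $y$. The objective is
$$F(\Theta)=\mathbb E\,l(\theta_0,h;y),\qquad \Theta=(\theta_0,\dots,\theta_M).$$
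The parameter dimensions are arbitrary. A problem is *frozen* if its embeddings do not depend on parameters, so that only $\theta_0$ is trained.

**Assumption 1. Smoothness:** $F$ is $L$-smooth, each $l(\cdot,\cdot\,;y)$ is $L$-smooth, and $F(\Theta^0)-\inf F\le\Delta$.

**Assumption 2. Bounded variance:** The exact one-sample gradient has mean $\nabla F$ and variance at most $\sigma^2$.

**Assumption 3. Bounded embedding gradients:** Each Jacobian $\partial h_m/\partial\theta_m$ has operator norm at most $1$.

These are normalized, operator-norm versions of the assumptions of Castiglia et al. Assumption 1 includes the mixed second derivatives of $l$, which the Taylor estimate in their Lemma 1 uses.

**Definition 2.1. Protocols:** A $(q,Q)$-*protocol* with batch size $B$ repeats the following round.

1. For each party $m$ and each position in the batch, the server chooses a map from $[0,1]^{P_m}$ to strings of $qP_m+1$ bits. The choice may use random coins and everything it saw in earlier rounds.
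2. $B$ fresh independent samples are drawn. The parties upload the codes of their embeddings.
3. The server makes at most $Q$ adaptive *passes* on each sample of the batch. A pass returns $l(\cdot,\cdot\,;y)$ and its gradient at any chosen point $(\theta_0,z)$.
4. The server sends any reply, and everyone computes freely.

After $R$ rounds, each participant outputs its block of $\hat\Theta$. The protocol uses $T=RB$ samples, and has *accuracy* $\epsilon$ if $\mathbb E\|\nabla F(\hat\Theta)\|^2\le\epsilon^2$. When $Q=\infty$, the server knows the whole function $l$.

C-VFL with $Q$ local iterations and a dithered scalar or lattice quantizer is such a protocol. For fixed $B$ and $Q$, its iteration count is proportional to our $T$. We count only uploaded bits.

Throughout, $c$ and $C$ denote positive universal constants, and
$$\mathcal E=L^2P\,4^{-q},\qquad \kappa=\frac{\sqrt{\mathcal E}}{\epsilon},\qquad n=\frac{L\Delta}{\epsilon^2}.$$
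Here $\mathcal E$ bounds the squared gradient error of the $q$-bit quantizer. Thus $\kappa$ measures how far below that floor we aim, and $n$ is the order of the number of exact gradient steps needed.

## 3 Algorithm

For $k\ge0$, let $[h]_k$ be the center of the dyadic cube of side $2^{-q-k}$ containing $h$. Thus $[h]_0$ is the output of the scalar quantizer. The *level-$k$ address* lists binary digits $q+1,\dots,q+k$ of every coordinate, in a fixed order. It has $kP$ bits, and together with $[h]_0$ it determines $[h]_k$ and $[h]_{k-1}$.

Let $\mathcal J$ be the Jacobian of $\Theta\mapsto(\theta_0,h)$ on the current sample, and put
$$g(z)=\mathcal J^{\top}\nabla l(\theta_0,z;y),\qquad D_k=g([h]_k)-g([h]_{k-1}),\qquad \delta_k=2^{-k}\sqrt{\mathcal E}.$$
The exact sample gradient is $g(h)$. Assumptions 1 and 3 give
$$\|D_k\|\le\delta_k,\qquad \|g(h)-g([h]_k)\|\le\delta_k. \tag{1}$$

The parties have no room to send an address, but they can confirm a guess. Split the level-$k$ address into a *prefix* of $r_k$ bits and a *suffix* of $s_k=kP-r_k$ bits. The *basic version* has $s_k=0$ and $\bar D_k=D_k$. For a depth $K$, set
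$$W=\sum_{k=1}^K\delta_k2^{r_k/2},\qquad \pi_k=\delta_k2^{r_k/2}/W.$$

**Algorithm 1: Checked quantization.** Repeat for $S$ steps, with one fresh sample per step.

1. The server announces a level $k\sim\pi$ and a uniformly random guess of its prefix.
2. Each party uploads its block of $[h]_0$ and a *check bit*. This bit is $1$ exactly when all guessed digits belonging to that party are right.
3. Update $\Theta\leftarrow\Theta-\eta\hat g$, where
$$\hat g=g([h]_0)+\mathbf 1\{\text{all check bits are }1\}\,\frac{2^{r_k}}{\pi_k}\,\bar D_k.$$

The output is uniform among $\Theta^0,\dots,\Theta^{S-1}$. If $K=0$, the correction is omitted.

In the basic version, the server combines at most three gradients of $l$. It returns to each party the corresponding block, which that party back-propagates. This is a $(q,3)$-protocol.

**Using more passes.** A shorter prefix is guessed correctly more often, but the server must then account for the unknown suffix $\tau$. Consider a frozen problem and write $\xi=(y,[h]_0,\text{prefix})$. Then $D_k=D_k(\theta_0;\xi,\tau)$, and (1) holds for every value of $\tau$. The server keeps a *decoder* $p_k(\tau\mid\xi)$, initially uniform, and uses
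$$\bar D_k(\theta_0;\xi)=\sum_\tau p_k(\tau\mid\xi)\,D_k(\theta_0;\xi,\tau).$$
The decoder does not have to predict $\tau$. It only has to give nearly the right mean gradient at most iterates.

**Algorithm 2: Calibration.** For each level with $s_k>0$, divide the $S$ steps into $U_k$ equal epochs. After each epoch, do the following.

1. Pick $\tilde\theta$ uniformly among the iterates at which the epoch's steps were taken.
2. On each of $b_k$ fresh samples, guess the whole level-$k$ address uniformly. Record $2^{kP}\big(D_k(\tilde\theta;\xi,\tau)-\bar D_k(\tilde\theta;\xi)\big)$ if the guess is confirmed, and $0$ otherwise. Let $\hat e$ be the average record.
3. For every $\xi$, multiply $p_k(\tau\mid\xi)$ by $\exp\big(\langle\hat e,D_k(\tilde\theta;\xi,\tau)\rangle/\delta_k^2\big)$ and renormalize.

The server implements step 3 by storing $(\tilde\theta,\hat e)$. Evaluating $\bar D_k$ on a sample then takes at most $2U_k2^{s_k}$ passes. The uploads keep the same length.

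## 4 Analysis

Table 1 summarizes the results.

*Table 1. Rates as $T\to\infty$ with $L,\Delta,\sigma,P,B$ fixed. The last two rows are matching upper and lower bounds.*

| Setting | Squared gradient norm at fixed $q$ | $q/\log_2T$ for rate $O(1/\sqrt T)$ |
|---|---|---|
| C-VFL guarantee | $O(T^{-1/2}+\mathcal E)$ | $\frac14$ suffices |
| Fixed $Q\ge3$, $P\ge3$ | $\Theta(T^{-2/(P+2)})$ | $\frac14-\frac1{2P}$ |
| Frozen, $Q\asymp T^\alpha$ with $\alpha>0$, $P\ge5$ | $\tilde\Theta\big((QT)^{-2/(P+2)}+T^{-2/P}\big)$ | $\frac14-\frac{\min\{1/2+\alpha,\,1\}}{P}$ |

We start with the first two moments of the update.

**Lemma 1.** *Given the past and the current sample, $\hat g$ has mean $g([h]_0)+\sum_{k=1}^K\bar D_k$. Given only the past, its variance is at most $V:=3(\sigma^2+\mathcal E+W^2)$.*

**Theorem 4.1. Convergence at fixed precision:** *Under Assumptions 1–3, let $P\ge3$ and $n\ge1$. For every integer $q\ge0$, the basic version of Algorithm 1 reaches accuracy $\epsilon$ with*
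$$T\le Cn\Big(1+\frac{\sigma^2}{\epsilon^2}+(4\kappa)^P\Big).$$

The first two terms are those of uncompressed SGD. The third is the cost of compression, and the next theorem shows that it is unavoidable.

**Theorem 4.2. Lower bounds:** *Let $n\ge1/c$. Suppose a $(q,Q)$-protocol with $T$ samples has accuracy $\epsilon$ on all frozen problems satisfying Assumptions 1–3. The following hold even if each party may upload $(q+1)P_m$ bits.*

*(a) $T\ge(c\kappa)^P$. This holds for $Q=\infty$, and already for $cL$-strongly convex objectives in one variable with $\sigma=0$.*

*(b) If $\epsilon\le c\sigma$, then $T\ge n(c\kappa)^P/Q^2$. If also $BQ\le(c\kappa)^P$, then $T\ge n(c\kappa)^P/Q$.*

For fixed $q$, fixed $Q\ge3$, $P\ge3$ and large $T$, Theorems 4.1 and 4.2(b) give the minimax error
$$\Theta\Big(\mathcal E^{\frac P{P+2}}\,(L\Delta/T)^{\frac2{P+2}}\Big),$$
with constants depending only on $Q$.

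Part (a) also explains when the C-VFL floor is real. If $L\Delta\ge\mathcal E$ and $T\le2^P$, no protocol guarantees an error below a universal multiple of $\mathcal E$. Going further takes a number of samples exponential in the embedding size.

The factor $1/Q$ in part (b) can be attained.

**Theorem 4.3. Trading bits for local computation:** *Under Assumptions 1–3, let the problem be frozen, with $P\ge5$, $Q\ge3$ and $n,\kappa\ge1$. Algorithms 1 and 2 give a $(q,Q)$-protocol with accuracy $\epsilon$ and*
$$T\le Cn\,\frac{\sigma^2+\mathcal E}{\epsilon^2}+\Big(1+\frac nQ\Big)(C\kappa)^P\log_2(2n).$$

Since $\kappa^P$ is proportional to $2^{-qP}$, the second term depends on $q$ and $Q$ through $Q\,2^{qP}$ while $Q\le n$. In this range, doubling the local work is worth one uploaded bit per sample. Beyond it, Theorem 4.2(a) takes over.

**Remark 4.4.** Part (a) is also tight for *trainable* embeddings under the Polyak–Łojasiewicz inequality $\|\nabla F\|^2\ge2\mu(F-\inf F)$, when $L/\mu$ is a constant. Restart Theorem 4.1 with gaps $\Delta_j=2^{-j}\Delta$ and targets $\epsilon_j^2=\mu\Delta_j$. Each stage halves the bound on the expected gap. For $\epsilon^2\le\mu\Delta$, summing over stages gives
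$$T\le C(L/\mu)\big(\log_2(2n)+\sigma^2/\epsilon^2+(6\kappa)^P\big).$$

**Common Compressors.** We now derive the last column of Table 1. Take $\epsilon^2$ to be a large constant times $T^{-1/2}$. Then $n\asymp T^{1/2}$ and $\kappa\asymp2^{-q}T^{1/4}$. For fixed $Q\ge3$ and $P\ge3$, Theorems 4.1 and 4.2(b) show that $\kappa^P=O(T^{1/2})$ is sufficient and necessary. The least precision is therefore
$$q=\Big(\frac14-\frac1{2P}\Big)\log_2T+O(1).$$
No lattice, dither or server-learned codebook can lower this coefficient.

For frozen problems with $Q\asymp T^\alpha$, Theorems 4.2 and 4.3 give the threshold $\kappa^P=\tilde\Theta(T^{\min\{1/2+\alpha,1\}})$. If the condition $BQ\le(c\kappa)^P$ fails, then $\kappa^P=O(T^\alpha)$, so the lower bound on $q$ still holds.

**Remark 4.5.** The fixed length is essential. With variable-length codes, parties can transmit the level-$k$ address with probability proportional to $2^{-k}$. This is the estimator of Rhee & Glynn (2015). It has variance $O(\sigma^2+\mathcal E)$ and costs at most two extra bits per coordinate on average.

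## 5 Conclusion

We determined the minimax rate of VFL with fixed-length embedding codes and bounded work per sample. One extra bit removes the error floor, but logarithmic precision remains necessary for the rate $O(1/\sqrt T)$ once $P\ge3$. For the server model, we also determined how far local computation can replace bits.

Two gaps remain. Theorem 4.3 has an extra logarithmic factor. For non-convex problems with trainable embeddings and growing $Q$, we only know that the optimal exponent lies between $2/(P+2)$ and $2/P$.

## A Proofs of Theorems 4.1 and 4.3

### A.1 Supporting Lemmas

*Proof of Lemma 1.* Given the sample, level $k$ is chosen and confirmed with probability $\pi_k2^{-r_k}$. This gives the mean. Since $\|\bar D_k\|\le\delta_k$, the correction has second moment at most $\sum_k\delta_k^22^{r_k}/\pi_k=W^2$.

The variance is at most $\mathbb E\|\hat g-\nabla F\|^2$. Split this difference into $g(h)-\nabla F$, $g([h]_0)-g(h)$ and the correction. Their second moments are at most $\sigma^2$, $\mathcal E$ and $W^2$. ∎

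**Lemma 2.** *Suppose that, given the past, $\hat g^t$ has mean $\nabla F(\Theta^t)-e^t$ and variance at most $V$. Suppose also that $\frac1S\sum_t\mathbb E\|e^t\|^2\le\epsilon^2/4$. If $\eta=L^{-1}\min\{1,\epsilon^2/(4V)\}$ and $S\ge16n(1+V/\epsilon^2)$, the output has accuracy $\epsilon$.*

*Proof.* Let $\bar g=\nabla F(\Theta^t)-e^t$. By smoothness and $L\eta\le1$,
$$\begin{aligned}\mathbb E_tF(\Theta^{t+1})&\le F(\Theta^t)-\eta\langle\nabla F(\Theta^t),\bar g\rangle+\tfrac{L\eta^2}2\big(\|\bar g\|^2+V\big)\\&\le F(\Theta^t)-\tfrac\eta2\|\nabla F(\Theta^t)\|^2+\tfrac\eta2\|e^t\|^2+\tfrac{L\eta^2}2V.\end{aligned}$$
Summing bounds the average squared gradient by $2\Delta/(\eta S)+L\eta V+\epsilon^2/4\le\epsilon^2$. The proof uses only the expected initial gap. ∎

For a frozen problem, let $e_k^t=\mathbb E_{\xi,\tau}[D_k(\theta_0^t;\xi,\tau)-\bar D_k(\theta_0^t;\xi)]$, using the decoder in force at step $t$. If $s_k=0$, then $e_k^t=0$.

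**Lemma 3.** *If $s_k>0$, Algorithm 2 ensures*
$$\frac1S\sum_t\mathbb E\|e_k^t\|^2\le\delta_k^2\Big(\frac{2s_k}{U_k}+\frac{4\cdot2^{kP}}{b_k}\Big).$$

*Proof.* The law of $(\xi,\tau)$ does not change during training, because the problem is frozen. Let $\Phi=\mathbb E_{\xi,\tau}[-\ln p_k(\tau\mid\xi)]$. This potential is nonnegative and starts at $s_k\ln2$.

Consider one calibration, and condition on the past and on $\tilde\theta$. Let $e$ be the decoder's error at $\tilde\theta$. The records are independent, with mean $e$ and second moment at most $4\delta_k^22^{kP}$. Hence
$$\mathbb E\hat e=e,\qquad \mathbb E\|\hat e\|^2\le\|e\|^2+4\delta_k^22^{kP}/b_k.$$

For fixed $\hat e$ and $\xi$, the exponent in step 3 has absolute value at most $\|\hat e\|/\delta_k$. By Hoeffding's lemma, the logarithm of the normalizer is at most
$$\frac{\langle\hat e,\bar D_k(\tilde\theta;\xi)\rangle}{\delta_k^2}+\frac{\|\hat e\|^2}{2\delta_k^2}.$$
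The change in $\Phi$ is therefore at most $\big(-\langle\hat e,e\rangle+\frac12\|\hat e\|^2\big)/\delta_k^2$. Its mean is at most $-\|e\|^2/(2\delta_k^2)+2\cdot2^{kP}/b_k$.

The decoder is constant within an epoch and $\tilde\theta$ is uniform. So $\mathbb E\|e\|^2$ equals the epoch average of $\mathbb E\|e_k^t\|^2$. Summing over the $U_k$ epochs proves the lemma. ∎

### A.2 Proof of Theorem 4.1

Let $K\ge0$ be the least integer with $\delta_K\le\epsilon/2$. Then $2^K\le\max\{1,4\kappa\}$. By Lemma 1 the mean update telescopes to $\mathbb E\,g([h]_K)$, so its bias is at most $\epsilon/2$ by (1).

Since $P\ge3$,
$$W\le\delta_K2^{KP/2}\sum_{i\ge0}2^{-i/2},\qquad \mathcal E=\delta_K^24^K\le\delta_K^22^{KP}.$$
Thus $V\le3\sigma^2+10\epsilon^22^{KP}$, and Lemma 2 gives the result. ∎

### A.3 Proof of Theorem 4.3

Let $K$ be the least integer with $\delta_K\le\epsilon/64$, so that $2^K\le128\kappa$. Let $s$ be the largest integer in $[0,KP]$ with $2^s\le n$ and $3s2^s\le Q$. Set
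$$\gamma_k=\lceil9(K-k)/4\rceil,\quad s_k=\min\{kP,(s-\gamma_k)_+\},\quad U_k=s2^{\gamma_k},\quad b_k=2^{\gamma_k+kP}.$$
Below we write $i=K-k$, so that $\delta_k=2^i\delta_K$.

*Passes.* Each sample involves one level. It needs at most $3$ passes if $s_k=0$, and at most $1+2U_k2^{s_k}\le3s2^s\le Q$ otherwise.

*Bias.* The bias at step $t$ is $\mathbb E[g(h)-g([h]_K)]+\sum_ke_k^t$. Lemma 3 bounds the mean square of $e_k^t$ by $6\delta_k^22^{-\gamma_k}\le6\delta_K^22^{-i/4}$. By Minkowski's inequality, the root mean square bias is at most
$$\delta_K\Big(1+\sqrt6\sum_{i\ge0}2^{-i/8}\Big)\le31\delta_K\le\epsilon/2.$$

*Variance.* The terms of $W$ with $s_k=kP$ sum to at most $\sqrt{\mathcal E}$. Every other term has $s_k\ge s-\gamma_k$, and so is at most
$$\sqrt2\,\delta_K2^{(KP-s)/2}\,2^{i(17/4-P)/2}.$$
These are summable because $P\ge5$. Hence $V\le C(\sigma^2+\mathcal E+\epsilon^22^{KP-s})$.

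*Samples.* Take $S$ as in Lemma 2. If $s>0$, round it up to a multiple of $s2^s$, which every $U_k$ in use divides. This adds at most $s2^{KP}$ steps. Calibration uses at most
$$\sum_kU_kb_k\le4s2^{KP}\sum_{i\ge0}2^{i(9/2-P)}\le Cs2^{KP}$$
samples.

By the maximality of $s$, either $s=KP$, or $2^{s+1}>n$, or $3(s+1)2^{s+1}>Q$. In each case,
$$n2^{KP-s}\le n+2^{KP}\big(2+6(s+1)n/Q\big).$$
Adding these counts and using $\kappa\ge1$ and $s+1\le\log_2(2n)$ proves the theorem. ∎

## B Proof of Theorem 4.2

### B.1 Additional Notation

Fix a smooth nonincreasing $\psi:\mathbb R\to[0,1]$ that equals $1$ on $(-\infty,\frac14]$ and $0$ on $[\frac12,\infty)$.

For $\rho>0$, choose a maximal set $z_1,\dots,z_N\in[0,1]^P$ with pairwise distances greater than $\rho$. The balls of radius $\rho$ around these points cover the cube. The unit ball has volume at most $(2\pi e/P)^{P/2}$, so $N\ge(\sqrt P/(5\rho))^P$. The bumps $\beta_j(z)=\psi(\|z-z_j\|/\rho)$ have disjoint supports.

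In both constructions the embedding is $h=z_J$ with $J$ uniform, and each party holds only its own block. The initial point is $0$, and the loss has the form
$$l(\theta_0,z;y)=2\epsilon\rho\,\bar l(\theta_0/\rho,z;y).$$
We write $w=\theta_0/\rho$. In the variables $(w,z/\rho)$, the Hessian of $\bar l$ will be bounded by a universal constant $C_0$. Setting $\rho=2C_0\epsilon/L$ then makes $l$ and $F$ both $L$-smooth.

The joint upload for one sample takes at most $2^{(q+1)P}$ values, and
$$\Lambda:=N2^{-(q+1)P}\ge\big(\kappa/(20C_0)\big)^P. \tag{2}$$
The embeddings are frozen, so computation by the parties cannot affect the server's view. Since $P\ge1$, leading constants can be absorbed into $(c\kappa)^P$.

### B.2 Proof of Part (a)

Let $w\in\mathbb R$ and $y\in\{\pm1\}^N$, and take
$$\bar l(w,z;y)=w^2-\sin w\sum_jy_j\beta_j(z).$$
Its Hessian is bounded as required.

Under $\mathbb P_0$, let $y$ be uniform and independent of $J$. For $v=\pm1$, let $\mathbb P_v$ have density $1+vy_J$ with respect to $\mathbb P_0$. Then $y_J=v$ almost surely. The gradient variance is zero, and the objective is $F_v=2\epsilon\rho(w^2-v\sin w)$. It is $(L/C_0)$-strongly convex, and its initial gap is at most $C_0\epsilon^2/L\le\Delta$. At every $\theta_0$,
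$$|F_+'|^2+|F_-'|^2=4\epsilon^2(8w^2+2\cos^2w)\ge8\epsilon^2.$$
Accuracy $\epsilon$ on both problems thus forces the two laws of the server's view to be at total variation distance at least $3/4$.

Given the past, the compressors for one sample partition $\{1,\dots,N\}$ into at most $N/\Lambda$ classes. The server sees $y$ and the class $G$ containing $J$. The likelihood ratio of this pair is $1+v\bar y_G$, where $\bar y_G$ is the average of $y$ over $G$. Its $\chi^2$-divergence from $\mathbb P_0$ is
$$\sum_G\frac{|G|}N\,\mathbb E_0\bar y_G^2=\sum_G\frac1N\le\frac1\Lambda.$$
By the chain rule, the whole view has KL divergence at most $T/\Lambda$ from its law under $\mathbb P_0$. Pinsker's inequality and the triangle inequality give $3/4\le\sqrt{2T/\Lambda}$. Hence $T\ge\Lambda/4$, and (2) finishes the proof. ∎

### B.3 Supporting Lemmas for Part (b)

A loss that varies smoothly with the embedding can hide only $O(\epsilon^2/L)$ of its value inside a bump. We therefore build a chain of order $n$ links and hide only its next link.

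Fix smooth functions $\chi,\phi:[0,\infty)\to[0,\infty)$ with these properties:

- $\chi$ is nonincreasing, constant near $0$ and zero on $[5,\infty)$, with $\chi'\le-1$ on $[\frac14,4]$.
- $\phi$ is nondecreasing and zero on $[0,2]$, with $\phi'=1$ on $[3,\infty)$.

Let $u_1,\dots,u_\nu$ be unit vectors in $\mathbb R^d$, and let $w=(w_1,\dots,w_\nu)\in(\mathbb R^d)^\nu$. Put
$$\lambda_i=\|w_i-u_i\|,\qquad a_i=\psi(\lambda_i),\qquad \tilde a_i=\psi(\lambda_i-\tfrac14),\qquad a_0=1.$$
Define
$$A_i=a_{i-1}\chi(\lambda_i),\qquad f=\sum_i\phi(\|w_i\|)-\sum_iA_i,\qquad Z_i=A_i\,\psi\Big(\sum_{j\ge i}\tilde a_j\Big).$$

**Lemma 4.** *The following hold with constants independent of $\nu$ and $d$.*

1. *$f(0)-\inf f\le\chi(0)\nu$ and $\|\nabla^2f\|\le C$.*
2. *If $\lambda_\nu>\frac14$, then $\|\nabla f\|\ge1$.*
3. *For any $c_i\in[-1,1]$, the value, gradient and Hessian of $\sum_ic_iZ_i$ are bounded by $C$.*

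*Proof.* For item 1, note that $f(0)\le0$ and $f\ge-\chi(0)\nu$. Each radial function is constant near its center and has bounded first and second derivatives. So the Hessian is block tridiagonal with bounded blocks.

For item 2, let $i$ be the first index with $\lambda_i>\frac14$. Then $a_{i-1}=1$, and
$$\nabla_{w_i}f=\phi'(\|w_i\|)\frac{w_i}{\|w_i\|}+\vartheta\,\frac{w_i-u_i}{\lambda_i},\qquad \vartheta=-\chi'(\lambda_i)-\psi'(\lambda_i)\chi(\lambda_{i+1})\ge-\chi'(\lambda_i).$$
The $\psi'$ term is absent if $i=\nu$. Whenever $\phi'>0$ we have $\|w_i\|>2$, and so $\langle w_i,w_i-u_i\rangle>0$. The norm is therefore at least $\max\{\phi',\vartheta\}$. If $\lambda_i\le4$, then $\vartheta\ge1$. Otherwise $\|w_i\|>3$ and $\phi'=1$.

For item 3, let $\Sigma_i=\sum_{j\ge i}\tilde a_j$. On the support of $Z_i$ we have $\Sigma_i\le\frac12$. If $i\ge2$, we also have $\lambda_{i-1}\le\frac12$ there. Then $\tilde a_{i-1}=1$, so $\Sigma_j\ge1$ for all $j<i$. Thus the supports are disjoint, and it suffices to bound one $Z_i$.

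The function $\Sigma_i$ is nonnegative, with a block diagonal Hessian of norm at most $C$. Hence $\|\nabla\Sigma_i\|^2\le2C\Sigma_i\le C$ on the support of $Z_i$. The product and chain rules finish the proof. ∎

**The instance.** Each sample carries a uniform $\zeta\in\{0,1\}^\nu$, independent of $J$. Its loss is
$$\bar l(w,z)=f(w)+\sum_i\big(1-2\zeta_i\beta_J(z)\big)Z_i(w). \tag{3}$$
Lemma 4 gives the Hessian bound required in B.1. Since $\beta_J(z_J)=1$, the objective is $F=2\epsilon\rho f(\theta_0/\rho)$, and the gradient variance is at most $C\epsilon^2\le\sigma^2$. Taking $\nu=\lfloor n/(4C_0\chi(0))\rfloor$ makes the initial gap at most $\Delta$.

Draw the $u_i$ independently and uniformly from the sphere. To make (3) a function of a label, form a dataset with equally many copies of each pair $(J,\zeta)$. Give its elements distinct labels in uniformly random order.

With enough copies, $T$ draws are within total variation $1/8$ of an ideal experiment. In that experiment the pairs are independent and uniform, and the labels are independent of them. We analyze the ideal experiment.

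**A simulated run.** A pass at $(\theta_0,z)$ *hits* its sample if $\|z-z_J\|\le\rho/2$. The location of a hit determines $J$.

Keep a counter $I$, initially $0$. Answer each pass using (3), with $a_j$ and $\tilde a_j$ replaced by $0$ for all $j>I$. After this replacement, $A_i=Z_i=0$ for $i\ge I+2$, and $Z_{I+1}=A_{I+1}$. The answer therefore depends on $u_{I+1},\dots,u_\nu$ only through the term $-2\zeta_{I+1}\beta_J(z)A_{I+1}$. If $I<\nu$, the pass hits and $\zeta_{I+1}=1$, increase $I$ by one.

**Lemma 5.** *With probability at least $1-3\nu(TQ+1)/d$, the real and simulated runs coincide, and the output has $\lambda_j>\frac34$ for all $j>I$.*

*Proof.* By construction, the simulation reads $u_i$ only when the counter reaches $i$. Before each pass and before the output, the vectors $u_j$ with $j>I$ are thus uniform given the past.

For fixed $w_j\ne0$, the event $\lambda_j\le\frac34$ implies $\langle u_j,w_j/\|w_j\|\rangle^2\ge7/16$. By Markov's inequality this has probability at most $3/d$. For $w_j=0$ the event is impossible.

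Take a union bound over $j$, the passes and the output. Outside these events, the replaced functions vanish near every query, so the real and simulated answers agree. ∎

**Lemma 6.** *Let $\omega=Q/\Lambda$. The final counter satisfies $\mathbb EI\le Q\omega T$. If $B\omega\le1$, it also satisfies $\mathbb EI\le7\omega T$.*

*Proof.* Fix a round. Condition on the $u_i$, the coins, the labels, the earlier rounds and the current $\zeta$'s. Let $\mathcal A$ be a set of positions in the batch. We claim that all samples in $\mathcal A$ are hit with probability at most $\omega^{|\mathcal A|}$.

To see this, also fix the indices $J$ outside $\mathcal A$. For each sample in $\mathcal A$, record its upload and which of its passes first hits it. There are at most $(QN/\Lambda)^{|\mathcal A|}$ such records.

A record lets us replay the round. Before a sample is first hit, its answers do not depend on its $J$. At the first hit, the query point reveals that $J$. So a record determines the indices in $\mathcal A$. These are uniform on $N^{|\mathcal A|}$ tuples, which proves the claim.

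One hit sample causes at most $Q$ increments. The claim with $|\mathcal A|=1$ gives $\mathbb EI\le Q\omega T$.

For the second bound, let $I_0$ be the counter at the start of the round. Let $Y_{\mathcal A}$ count the consecutive indices $i=I_0+1,I_0+2,\dots$ at which some sample in $\mathcal A$ has $\zeta_i=1$. Averaging over the current $\zeta$'s,
$$\mathbb EY_{\mathcal A}\le\sum_{j\ge1}(1-2^{-|\mathcal A|})^j\le2^{|\mathcal A|}.$$
If $\mathcal A$ is the set of hit samples, the counter rises by at most $Y_{\mathcal A}$. The claim holds conditionally on the $\zeta$'s, so the expected rise is at most
$$\sum_{\mathcal A\ne\emptyset}(2\omega)^{|\mathcal A|}=(1+2\omega)^B-1\le7\omega B.$$
Summing over rounds proves the lemma. ∎

### B.4 Proof of Part (b)

Suppose that $T\le\nu\Lambda/(4Q^2)$, or that $BQ\le\Lambda$ and $T\le\nu\Lambda/(28Q)$. By Lemma 6 and Markov's inequality, the counter reaches $\nu$ with probability at most $1/4$.

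Take $d\ge24\nu(TQ+1)$, so that Lemma 5 fails with probability at most $1/8$. Returning from the ideal experiment to the dataset costs another $1/8$.

With probability at least $1/2$, the real output therefore has $\lambda_\nu>\frac34$. Lemma 4 then gives $\|\nabla F\|\ge2\epsilon$. So $\mathbb E\|\nabla F(\hat\Theta)\|^2\ge2\epsilon^2$ on average over the instance, and hence on some fixed instance. This contradicts accuracy $\epsilon$. Since $\nu\ge cn$, the bound (2) completes the proof. ∎
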